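# Entrywise and Dimension-Free Estimation of Self-Exciting Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the $p$ history coefficients of a self-exciting generalized linear model from a stationary binary record of length $n+p$. Kazemipour, Wu and Babadi bounded the Euclidean error of the $\ell_1$-regularized maximum likelihood estimator for nearly $s$-sparse coefficients when $n\gtrsim (sp)^{2/3}\log p$. With the baseline rate fitted, we determine the error of this estimator up to constant factors, for every admissible parameter, every sample size and every $\ell_q$ norm. It is the norm of the coefficient vector clipped at the regularization level. In particular, the entrywise error is $O(\sqrt{\log p/n})$ without sparsity or incoherence assumptions. We then give a second estimator that replaces $\log p$ by $\log n$, however large $p$ is, and adapts to the unknown memory of the process. A lower bound shows that its entrywise rate is minimax for all $n$ and $p$.

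## I. Introduction

Compressed sensing offers guarantees of different strengths. The most familiar ones bound the Euclidean error in terms of a sparsity level. The sharper ones compare an estimator with ideal thresholding, which pays for each coefficient the smaller of its magnitude and the noise level [2], [3]. Such guarantees usually need nearly orthogonal covariates or a sufficiently sparse parameter.

In self-exciting generalized linear models (GLMs), which are a standard description of neuronal spike trains [4], the covariates are shifted copies of the record itself. Building on restricted strong convexity [5], Kazemipour, Wu and Babadi [1, Theorem 1] showed that the $\ell_1$-regularized maximum likelihood (ML) estimator of the canonical self-exciting process satisfies

$$\|\hat\theta-\theta\|_2\lesssim \sqrt s\,\gamma+\sqrt{\gamma\,\sigma_s(\theta)},\qquad \gamma\asymp\sqrt{\log p/n}. \tag{1}$$

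Here $\sigma_s(\theta)$ is the $\ell_1$ error of the best $s$-term approximation. Their theorem requires $n\gtrsim(sp)^{2/3}\log p$ and spiking probabilities below $1/2$.

Multivariate models with few lags or prescribed filters were analyzed in [6], [7]. For many lags, Pandit et al. [8] obtained a bound of the form (1) when $n\gtrsim Gs^3\log p$, where $G$ is a mixing factor that may grow with $p$. They treat further discrete models in [9]. They also point out that an entrywise bound for the regularized likelihood is missing [8, Section 4]. Ost and Takahashi [10] study lag selection in a class of chains containing the canonical process, by comparing empirical transition probabilities.

For Gaussian autoregressions, Han, Lu and Liu [11] proved entrywise bounds for a Yule–Walker linear program, and thresholded versions appear in [12]. The bounds in [11] scale as $\sqrt{\log p/n}$ times a norm of the inverse covariance matrix. In linear regression with independent samples, the Lasso has been compared with soft thresholding [13], and matching upper and lower bounds on its quadratic error are known [14].

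In this paper we improve (1) in two ways. First, we find the exact order of the error of regularized ML at each parameter and in each $\ell_q$ norm, with no condition on the sample size. Second, we show that the level $\sqrt{\log p/n}$ can itself be lowered on the same data. The conditional likelihood uses the first $p$ observations only as covariates, and an estimator that also uses their correlations has an error bound free of $p$.

Section II sets up the problem. Section III gives the estimators and the main results, and Section IV compares the bounds on three families of parameters. Section V lists what remains open. The proofs are in Appendices A–C.

## II. Preliminaries and Problem Formulation

For a vector $\theta$, let $\theta^\pm$ be its positive and negative parts and $\theta_s$ its best $s$-term approximation, so that $\sigma_s(\theta)=\|\theta-\theta_s\|_1$. We write $|\theta|\wedge\gamma$ for the vector with entries $\min\{|\theta_k|,\gamma\}$. A prime denotes transposition for vectors and matrices.

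Let $X_i=(x_{i-1},\dots,x_{i-p})'$. The *canonical self-exciting process* is the binary process with spiking probability

$$\lambda_i:=\mathbb P(x_i=1\mid x_j,\ j<i)=\mu+\theta'X_i.$$

Fix $0<\pi_{\min}<\pi_{\max}<1$. The parameter set $\Theta$ consists of the pairs $(\mu,\theta)$ with

$$\pi_{\min}\le\mu-\mathbf 1'\theta^-,\qquad \mu+\mathbf 1'\theta^+\le\pi_{\max}.\tag{$\star$}$$

This is the condition of [1] without the restriction $\pi_{\max}<1/2$. It implies

$$\|\theta\|_1\le\rho:=\pi_{\max}-\pi_{\min}<1.$$

The chain $(X_i)$ is irreducible and aperiodic, and, as in [1], we take it to be stationary. The positive constants $c,C,d_1,d_2,\dots$ depend only on $\pi_{\min}$ and $\pi_{\max}$. The values of $c$ and $C$ may change from line to line.

Our problem is the following: *from the record $x_{-p+1},\dots,x_n$ of length $N=n+p$, estimate $\theta$ in every $\ell_q$ norm, for arbitrary $n,p\ge1$ and arbitrary $(\mu,\theta)\in\Theta$.* Throughout, $\delta\in(0,1)$ is the permitted failure probability.

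## III. Theoretical Results

### A. $\ell_1$-Regularized ML Estimation

Let $F(x,u)=-x\log u-(1-x)\log(1-u)$. The first estimator is that of [1], with the baseline fitted and left unpenalized:

$$(\hat\mu,\hat\theta_{\sf sp})\in\operatorname*{arg\,min}_{(\mu,\theta)\in\Theta}\ \frac1n\sum_{i=1}^nF(x_i,\mu+\theta'X_i)+\gamma\|\theta\|_1.\tag{2}$$

It can be used whether or not $\mu$ is known. Corollary 1 treats the version in which $\mu$ is held at its true value.

### B. Full-Record Estimation

The record contains $N-k$ pairs of observations at distance $k$, while (2) has only $n$ terms. Let $\bar x$ be the mean of the record. For $0\le k\le p$, set

$$\hat r_k=\frac1{N-k}\sum_{i=-p+1}^{n-k}x_ix_{i+k}-\bar x^2,\qquad 
\tau_k=\sqrt{\frac{\log(e\min\{k+1,N-k\}/\delta)}{N-k}}.$$

The sequence $\tau_k$ is nondecreasing, being the minimum of two nondecreasing sequences.

Let $\mathcal P_\ell$ be the set of $\alpha\in\mathbb R^p$ supported on $\{1,\dots,\ell\}$ such that $\|\alpha\|_1\le\rho$ and

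$$\Big|\hat r_k-\sum_j\alpha_j\hat r_{|k-j|}\Big|\le d_3\tau_{\max\{k,\ell\}},\qquad 1\le k\le p.$$

The full-record estimator $\hat\theta_{\sf fr}$ is computed as follows.

1. Find the least $\hat\ell\in\{1,\dots,p\}$ for which $\mathcal P_{\hat\ell}$ is nonempty. If there is none, return $0$.
2. Choose any $\hat\alpha\in\mathcal P_{\hat\ell}$.
3. Set to zero the entries of $\hat\alpha$ of magnitude at most $d_4\tau_{\hat\ell}$, and return the result.

The constants are

$$d_3=\frac{13}{(1-\rho)^2},\qquad d_4=\frac{8Kd_3}{1-\rho},\qquad K=\frac5{(1-\rho)\pi_{\min}(1-\pi_{\max})}.$$

The sets $\mathcal P_\ell$ increase with $\ell$, so bisection needs $O(\log 2p)$ linear programs. Relaxing the Yule–Walker equations and then thresholding follows [11], [12]. Choosing the smallest model consistent with the data is in the spirit of Lepski's method [15].

### C. Theoretical Guarantees

Our main result determines the error of (2).

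**Theorem 1.** *There are constants $d_1,d_2$ with the following property. Let $n,p\ge1$, $(\mu,\theta)\in\Theta$ and $\gamma\ge d_1\sqrt{\log(2p/\delta)/n}$. With probability at least $1-\delta$, every solution of (2) satisfies*

$$d_2^{-1}\big\||\theta|\wedge\gamma\big\|_q\ \le\ \|\hat\theta_{\sf sp}-\theta\|_q\ \le\ d_2\big\||\theta|\wedge\gamma\big\|_q\qquad\text{for all }1\le q\le\infty,\tag{3}$$

*and $\hat\theta_{\sf sp}$ has at most $d_2\,\#\{k:|\theta_k|>\gamma/d_2\}$ nonzero entries.*

The full-record estimator obeys the same upper bound at a lower clipping level.

**Theorem 2.** *Let $n,p\ge1$ and $(\mu,\theta)\in\Theta$. Let $\ell\in\{1,\dots,p\}$ be such that $|\theta_k|\le\tau_\ell$ for all $k>\ell$. With probability at least $1-\delta$,*

$$\|\hat\theta_{\sf fr}-\theta\|_q\le d_5\big\||\theta|\wedge\tau_\ell\big\|_q\qquad\text{for all }1\le q\le\infty.$$

*The choice $\ell=p$ is always allowed, and $\tau_p\le\sqrt{\log(en/\delta)/n}$.*

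The next theorem shows that this level cannot be lowered in general.

**Theorem 3.** *Let $1\le\ell\le p$, $M=\min\{\ell,N-\ell\}$ and $\tau=\sqrt{\log(eM)/(N-\ell)}$. Let $s$ be a positive integer such that either $s=1$ or*

$$s\le\min\Big\{\sqrt M,\ \frac1\tau,\ \frac{N-\ell}{N\tau^2}\Big\}.\tag{4}$$

*For every estimator $\hat\theta$ and every $1\le q\le\infty$, there is $(\mu,\theta)\in\Theta$, with $\theta$ being $s$-sparse and supported on $\{1,\dots,\ell\}$, such that*

$$\mathbb P\big(\|\hat\theta-\theta\|_q\ge d_6s^{1/q}\tau\big)\ge1/7.$$

***Remarks.*** Taking $q=\infty$ and $q=2$ in (3) gives, for every $s$,

$$\|\hat\theta_{\sf sp}-\theta\|_\infty\le d_2\gamma,\qquad
\|\hat\theta_{\sf sp}-\theta\|_2\le d_2\Big(\sqrt s\,\gamma+\min\big\{\|\theta-\theta_s\|_2,\sqrt{\gamma\sigma_s(\theta)}\big\}\Big).$$

The first inequality is an entrywise bound of the kind asked for in [8], in the univariate case. The second contains (1) and needs no sample size condition. By the left side of (3), no bound for (2) with this $\gamma$ can be smaller in order at any parameter.

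Theorems 2 and 3, with $\delta=1/10$ and $s=1$, show that the minimax entrywise rate over $\Theta$ is

$$\sqrt{\log(e\min\{n,p\})/n}\qquad\text{for all }n,p.$$

They also show that $\hat\theta_{\sf fr}$ attains the minimax entrywise rate for each memory length $\ell$ without knowing it.

Now suppose that $n\le p$ and $sN\log(en)\le n^2$. For $n\le p$, this includes the range $n\gtrsim(sp)^{2/3}\log p$ of [1]. The minimax $\ell_q$ rate over $s$-sparse parameters is then $\min\{s,1/\tau\}^{1/q}\tau$, with $\tau=\sqrt{\log(en)/n}$. The upper bound follows from Theorem 2 and $\|\theta\|_1\le1$. The lower bound is Theorem 3 with sparsity $\min\{s,\lfloor1/\tau\rfloor\}$.

***Proof Sketches of Theorems 1–3.*** The key to Theorem 1 is that the inverse Fisher information has bounded row sums, uniformly in $p$ and $\theta$. For the covariance matrix, this follows from the Gohberg–Semencul formula [16]. We show that the Fisher information differs from a multiple of the covariance by a matrix whose entries have bounded *total* absolute sum. Such a perturbation need not be small for the bound on the inverse to survive.

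The $\ell_1$ bound in $(\star)$ lets the penalty absorb the sampling error of the Hessian, as in [17]. We control the support by a sparse eigenvalue argument of the type used in [18]. We center that argument at a point built from the entrywise median of $0$, $\theta$ and $\hat\theta_{\sf sp}$, which yields both sides of (3) at once.

For Theorem 2, we invert the covariance matrix of the *fitted* autoregression. This works even when $\hat\ell$ is shorter than the true memory. For Theorem 3, the difficulty is that the first $p$ observations carry information about $\theta$. We bound it by the second moment method [19] and a count of additive relations among the lags.

***Extensions.*** The first corollary concerns the exact form of the estimator in [1, Theorem 1].

**Corollary 1.** *Let $\hat\theta$ solve (2) with $\mu$ held at its true value, and let $\gamma$ be as in Theorem 1. With probability at least $1-\delta$,*

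$$\|\hat\theta-\theta\|_2^2\le C\big(s\gamma^2+\gamma\sigma_s(\theta)\big)\qquad\text{for all }s.$$

*If both inequalities in $(\star)$ hold with slack at least $\xi>0$, then also $\|\hat\theta-\theta\|_\infty\le C\gamma/\xi$.*

The second corollary covers nonlinear links, such as the logistic link, when the feedback is weak.

**Corollary 2.** *Let $\lambda_i=\phi(\mu+\theta'X_i)$. Replace $\pi_{\min},\pi_{\max}$ in $(\star)$ by real numbers $u_-<u_+$, and replace $F(x,u)$ by $F(x,\phi(u))$. Assume that, on a neighborhood of $[u_-,u_+]$, the link $\phi$ is $C^3$ with values in $(0,1)$, and that $-\log\phi$ and $-\log(1-\phi)$ have positive second derivatives. If $\|\theta\|_1\max_{[u_-,u_+]}|\phi'|\le1/4$, then Theorem 1 holds with constants depending only on $\phi$ and $u_\pm$.*

## IV. Application to Three Families of Parameters

We compare the bounds analytically, with $\delta$ fixed, $n\le p$ and $\gamma\asymp\sqrt{\log p/n}$.

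*A few strong lags over a diffuse background.* Suppose that $\theta$ has a fixed number $s$ of large entries, and that a fixed positive mass is spread evenly over the other lags. The bound (1) is at best of order $(\log p/n)^{1/4}$. Theorem 1 gives $(\log p/n)^{1/2}$.

*A conservative choice of $p$.* Suppose that $\theta$ has $s$ nonzero entries, each of magnitude at least $\gamma$, at lags that happen to lie below $0.9p$. By Theorem 1, the Euclidean error of (2) has exact order $\sqrt{s\log p/n}$. Theorem 2 gives $O(\sqrt{s\log p/p})$ from the same record.

*Very long memory.* If $\log p\ge n$, then (1) is no better than the trivial bound. Theorem 2 still gives Euclidean error $O(\sqrt{s\log(en)/n})$ for every $s$-sparse $\theta$, wherever its lags are.

## V. Conclusion and Future Work

We have shown that, up to constants, regularized ML for the canonical self-exciting process has the error of thresholding applied to the true coefficients. We have also shown that using the whole record removes the dependence on the ambient dimension and attains the minimax entrywise rate.

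Three limitations remain. Our constants deteriorate as $\pi_{\min}\to0$ or $\pi_{\max}\to1$. Corollary 2 requires weak feedback. Finally, for finite $q$ we do not determine the minimax rate when $s>1$ and the last inequality in (4) fails. In that range the first $p$ observations may carry more information than our estimator extracts.

## Appendix A: Proofs of Main Theorems

### A. Roadmap of the Proofs

We state two propositions and a key lemma, and deduce Theorems 1 and 2 and the corollaries from them. Appendix B proves Proposition 1 and Lemma 1. Appendix C proves Theorem 3.

### B. Preliminaries and Notation

For a matrix $\mathbf M$, let $\|\mathbf M\|_\circ$ be the largest of its absolute row sums and column sums. This norm is submultiplicative and dominates every $\ell_q\to\ell_q$ operator norm.

Let $\pi_\star=\mathbb Ex_0$, $r_k=\operatorname{Cov}(x_0,x_k)$ and $\mathbf R=(r_{j-k})_{j,k\le p}$. Call a function $g$ of the process *local* if it depends on finitely many coordinates. For such $g$, put

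$$\Delta_ug=g|_{x_u=1}-g|_{x_u=0},\qquad \omega_u(g)=\sup|\Delta_ug|,\qquad\omega_{uv}(g)=\sup|\Delta_u\Delta_vg|,$$

and

$$D_1(g)=\sum_u\omega_u(g),\qquad D_2(g)=\sum_{u<v}\omega_{uv}(g),\qquad D=D_1+D_2.$$

Write $g^{(j)}$ for the time shift of $g$ by $j$, and $\kappa(f,g,z)=\mathbb E[(f-\mathbb Ef)(g-\mathbb Eg)(z-\mathbb Ez)]$.

**Proposition 1.** *Consider a stationary binary chain of order $p$ with $0<\lambda_0<1$, $D_1(\lambda_0)\le\rho<1$ and $D_2(\lambda_0)\le C$. For local functions $f,g,z$:*

*(a)* $\ \log\mathbb Ee^{g-\mathbb Eg}\le\sum_u\omega_u(g)^2/(8(1-\rho)^2)$;

*(b)* $\ \sum_{j\in\mathbb Z}|\operatorname{Cov}(f,g^{(j)})|\le D_1(f)D_1(g)/(4(1-\rho)^2)$;

*(c)* $\ \sum_{i,j\in\mathbb Z}|\kappa(f,g^{(i)},z^{(j)})|\le CD(f)D(g)D(z)$.

The canonical process satisfies the hypotheses, with $D_2(\lambda_0)=0$. Part (a) is due to Chazottes, Gallo and Takahashi [20, Theorems 3.1 and 3.2].

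If $\bar g$ is the average of $M$ consecutive shifts of $g$, Young's inequality gives $\sum_u\omega_u(\bar g)^2\le D_1(g)^2/M$. Hence (a) yields

$$\mathbb P(|\bar g-\mathbb Eg|>t)\le2\exp\big(-2(1-\rho)^2Mt^2/D_1(g)^2\big).\tag{5}$$

Part (b) yields

$$\sum_{k\in\mathbb Z}|r_k|\le\frac1{4(1-\rho)^2}.\tag{6}$$

**Proposition 2.** *Let $\alpha\in\mathbb R^\ell$ with $\|\alpha\|_1\le\rho$. Let $\tilde r$ be the autocovariance of the causal autoregression with coefficients $\alpha$, scaled so that $\tilde r_0=r_0$. Then $\tilde{\mathbf R}=(\tilde r_{j-k})_{j,k\le\ell}$ satisfies $\|\tilde{\mathbf R}^{-1}\|_\circ\le K$. In particular, $\|\mathbf R^{-1}\|_\circ\le K$.*

*Proof.* The Gohberg–Semencul formula [16] states that

$$\sigma^2\tilde{\mathbf R}^{-1}=\mathbf L_1\mathbf L_1'-\mathbf L_2\mathbf L_2'.$$

Here $\sigma^2$ is the innovation variance, and $\mathbf L_1,\mathbf L_2$ are lower triangular Toeplitz matrices with first columns $(1,-\alpha_1,\dots,-\alpha_{\ell-1})'$ and $(\alpha_\ell,\dots,\alpha_1)'$. The right side has norm at most $(1+\rho)^2+\rho^2\le5$. Also,

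$$\sigma^2=\tilde r_0-\sum_k\alpha_k\tilde r_k\ge(1-\rho)r_0\ge(1-\rho)\pi_{\min}(1-\pi_{\max}).$$

For the last claim, $x_i-\pi_\star$ is an autoregression with coefficients $\theta$ driven by the white noise $x_i-\lambda_i$. $\square$

### C. Inverting the Fisher Information

Let $w=1/(\lambda_0(1-\lambda_0))$ and $\bar w=\mathbb Ew$. Define

$$m=\mathbb E[wX_0]/\bar w,\qquad\mathbf J=\mathbb E[w(X_0-m)(X_0-m)'].$$

**Lemma 1.** *We have $c\le m_k\le1-c$ for every $k$, and $\|\mathbf J\|_\circ+\|\mathbf J^{-1}\|_\circ\le C$.*

For the analysis we change coordinates. Put $Z_i=(1,(X_i-m)')'$ and $\beta=(b,\theta')'$ with $b=\mu+m'\theta$. Then $\mu+\theta'X_i=\beta'Z_i$. The vector $m$ is always computed under the true parameter, and $b$ is coordinate $0$ of $\beta$.

The constraints $(\star)$ become

$$b+G_+(\theta)\le\pi_{\max},\qquad -b+G_-(\theta)\le-\pi_{\min},\tag{7}$$

where

$$G_\pm(\theta)=\sum_k\big[(1-m_k)\theta_k^\pm+m_k\theta_k^\mp\big].$$

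The feasible set is convex and has $\ell_1$ diameter at most $C$. Moving entries of $\theta$ toward zero with $b$ fixed preserves feasibility.

Let $\mathfrak L$ be the average loss in (2), written in these coordinates. From now on $\beta$ denotes the true value. Conditioning on the past shows that

$$\mathbb E\nabla\mathfrak L(\beta)=0,\qquad\mathbb E\nabla^2\mathfrak L(\beta)=\mathbb E[wZ_0Z_0']=\operatorname{diag}(\bar w,\mathbf J)=:\mathbf H.$$

By Lemma 1, $\|\mathbf H\|_\circ+\|\mathbf H^{-1}\|_\circ\le C$.

Each entry of the gradient and of the Hessian is an average of $n$ consecutive shifts of a function with $D_1\le C$. By (5) and a union bound, with probability at least $1-\delta$,

$$\|\nabla\mathfrak L(\beta)\|_\infty\le\zeta,\qquad\max_{j,k}|(\nabla^2\mathfrak L(\beta)-\mathbf H)_{jk}|\le\zeta,\qquad\zeta:=C\sqrt{\frac{\log(2p/\delta)}n}.\tag{8}$$

Let $Q(v)=v'\nabla^2\mathfrak L(\beta)v$. On the event (8), every $v$ satisfies

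$$c\|v\|_2^2-\zeta\|v\|_1^2\le Q(v)\le C\|v\|_2^2+\zeta\|v\|_1^2.\tag{9}$$

On the admissible interval, $c\le\partial_u^2F\le C$ and $|\partial_u^3F|\le C$. So the Hessian form at any feasible point lies between $cQ$ and $CQ$.

If $\beta+v$ is feasible, each entry of $\nabla\mathfrak L(\beta+v)-\nabla\mathfrak L(\beta)-\nabla^2\mathfrak L(\beta)v$ has magnitude at most $Cn^{-1}\sum_i(v'Z_i)^2\le CQ(v)$. Together with (8), (9) and $\|v\|_1\le C$, this gives

$$\|\nabla\mathfrak L(\beta+v)-\mathbf Hv\|_\infty\le C(\zeta+\|v\|_2^2).\tag{10}$$

### D. Proof of Theorem 1

We argue deterministically on the event (8). Let $\eta\in(0,1)$ be a sufficiently small constant, and choose $d_1$ so that $\zeta\le\eta\gamma$. The constants in Steps 1–4 do not depend on $\eta$.

Let $\hat\beta=(\hat b,\hat\theta')'$ be any solution, let $\psi=\hat\theta-\theta$, and let $T$ be the support of $\hat\theta$. Complements of index sets are taken in $\{1,\dots,p\}$.

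**Step 1: a comparison point.** Let $\bar\theta_k$ be the median of $0,\theta_k,\hat\theta_k$, and let

$$A=\{k:|\theta_k-\bar\theta_k|>\eta\gamma\}.$$

A median of three numbers lies between any two of them. Therefore

$$\min\{|\theta_k|,|\psi_k|\}>\eta\gamma\qquad(k\in A).\tag{11}$$

Let $\theta^\circ$ equal $\theta$ on $A$ and $\bar\theta$ on $A^c$. Each $\theta_k^\circ$ lies between $0$ and $\theta_k$, so $\beta^\circ=(b,\theta^{\circ\prime})'$ is feasible. We have $\|\beta^\circ-\beta\|_\infty\le\eta\gamma$, and hence $\|\beta^\circ-\beta\|_2^2\le C\eta\gamma$. By (10),

$$\|\nabla\mathfrak L(\beta^\circ)\|_\infty\le C\eta\gamma.\tag{12}$$

**Step 2: the basic inequality.** Put $\Psi=\hat\beta-\beta^\circ$ and $V=Q(\Psi)+\|\Psi\|_2^2$. For $k\notin A$, the entry $\theta^\circ_k$ lies between $0$ and $\hat\theta_k$, so $|\theta_k^\circ|-|\hat\theta_k|=-|\Psi_k|$. Optimality of $\hat\beta$ therefore gives

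$$\mathfrak L(\hat\beta)-\mathfrak L(\beta^\circ)\le\gamma\|\Psi_A\|_1-\gamma\|\Psi_{A^c}\|_1.$$

By Taylor's formula, (9), (12) and $\|\Psi\|_1\le C$, the left side is at least $cV-C\eta\gamma\|\Psi\|_1$. For small $\eta$ it follows that

$$cV\le2\gamma\|\Psi_A\|_1+C\eta\gamma|\Psi_0|.$$

Consequently,

$$V\le C\gamma\|\Psi\|_1\le C\gamma,\qquad V\le C\gamma^2(|A|+\eta^2).\tag{13}$$

**Step 3: the size of the support.** The constraints (7) are strictly satisfied when $\theta=0$ and $b=(\pi_{\min}+\pi_{\max})/2$. So they have Lagrange multipliers $\nu_\pm\ge0$ at $\hat\beta$. Put $\nu=\nu_++\nu_-$.

For $k\in T$, the $k$th partial derivatives of $G_+$ and $G_-$ have the sign of $\hat\theta_k$ and magnitude in $[c,1]$. The optimality conditions thus give

$$\partial_0\mathfrak L(\hat\beta)=\nu_--\nu_+,\qquad\|\nabla\mathfrak L(\hat\beta)\|_\infty\le\gamma+\nu,\qquad|\partial_k\mathfrak L(\hat\beta)|\ge\gamma+c\nu\quad(k\in T).\tag{14}$$

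Let $z$ be the vector of signs of $\nabla\mathfrak L(\hat\beta)$ on $T$, extended by zero. We use (12), (14), the Cauchy–Schwarz inequality for the averaged Hessian, and (9):

$$(\gamma/2+c\nu)|T|\le z'\big(\nabla\mathfrak L(\hat\beta)-\nabla\mathfrak L(\beta^\circ)\big)\le C\sqrt{Q(z)Q(\Psi)}\le C\sqrt{(|T|+\zeta|T|^2)V}.$$

Hence $(\gamma+\nu)^2|T|\le CV+C\zeta V|T|$. By (13), $\zeta V\le C\eta\gamma^2$, so the last term can be absorbed when $\eta$ is small. This leaves

$$(\gamma+\nu)^2|T|\le CV.\tag{15}$$

Now (13) gives $|T|\le C(|A|+\eta^2)$. We take $\eta$ so small that $C\eta^2<1$. Since $|T|$ and $|A|$ are integers,

$$|T|\le C|A|.\tag{16}$$

In view of (11), this proves the claim about the support.

**Step 4: the entrywise bound.** We first show that $\nu\le C\gamma$. If $\nu>0$, one constraint in (7) is active at $\hat\beta$. Since $\beta^\circ$ is feasible, the corresponding $G\in\{G_+,G_-\}$ satisfies

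$$|\Psi_0|\ge G(\theta^\circ)-G(\hat\theta)\ge c\|\Psi_{T^c}\|_1-\|\Psi_T\|_1.$$

Thus $\|\Psi\|_1\le C\sqrt{|T|+1}\,\|\Psi\|_2$, and (13) gives $V\le C\gamma^2(|T|+1)$.

If $T\ne\emptyset$, then (15) yields $\nu\le C\gamma$. If $T=\emptyset$, only one constraint can be active. In that case

$$\nu=|\partial_0\mathfrak L(\hat\beta)|\le C\eta\gamma+C\sqrt V\le C\gamma.$$

By (14), we now have $\|\nabla\mathfrak L(\hat\beta)\|_\infty\le C\gamma$. The vector $v=\hat\beta-\beta$ satisfies $\|v\|_2^2\le2V+C\eta\gamma\le C\gamma$. So (10) gives $\|\mathbf Hv\|_\infty\le C\gamma$, and Lemma 1 gives

$$\|\psi\|_\infty\le C\gamma.\tag{17}$$

**Step 5: all norms.** Fix $\eta$, and put $t=|\theta|\wedge\gamma$. Off $T$ we have $|\psi_k|=|\theta_k|$, so (17) gives $t_k\le|\psi_k|\le Ct_k$ there.

On $T$, both $|\psi_k|$ and $t_k$ are at most $C\gamma$. On $A$, both are at least $\eta\gamma$, by (11). Hence (16) implies, for every $q$,

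$$\|\psi_T\|_q\le C\|t_A\|_q,\qquad\|t_T\|_q\le C\|\psi_A\|_q.$$

Adding the contributions of $T$ and $T^c$ proves both sides of (3). $\square$

### E. Proof of Theorem 2

**Step 1: concentration and feasibility.** Apply (5) to $g=x_0x_k$, for which $D_1(g)\le2$, with $t=2\tau_k/(1-\rho)$. The failure probabilities sum to at most

$$\sum_{k=0}^p\frac{2\delta^2}{e^2\min\{k+1,N-k\}^2}\le\frac{4\delta^2}{e^2}\sum_{j\ge1}j^{-2}<\delta.$$

The case $k=0$ controls $\bar x$, and $|\bar x^2-\pi_\star^2|\le2|\bar x-\pi_\star|$. We may therefore assume that

$$|\hat r_k-r_k|\le6\tau_k/(1-\rho),\qquad0\le k\le p.$$

Let $Y_k(\alpha)=r_k-\sum_i\alpha_ir_{k-i}$, so that $Y_k(\theta)=0$ for $k\ge1$. If $\alpha$ is supported on $\{1,\dots,j\}$ and $\|\alpha\|_1\le\rho$, then $Y_k(\alpha)$ differs from its empirical version by at most $12\tau_{\max\{k,j\}}/(1-\rho)$.

Write $\theta^{\le j}$ and $\theta^{>j}$ for the parts of $\theta$ at lags at most $j$ and greater than $j$. By (6) and the hypothesis on $\ell$,

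$$|Y_k(\theta^{\le\ell})|=\Big|\sum_{i>\ell}\theta_ir_{k-i}\Big|\le\frac{\tau_\ell}{4(1-\rho)^2}.$$

Hence $\theta^{\le\ell}\in\mathcal P_\ell$, and so $\hat\ell\le\ell$.

**Step 2: inverting the fitted model.** We claim that for each $j$ with $\hat\ell\le j\le p$ there is a matrix $\mathbf M_j$ such that

$$\|\mathbf M_j\|_\circ\le C,\qquad\|\hat\alpha-\theta^{\le j}-\mathbf M_j\theta^{>j}\|_\infty\le d_4\tau_j/2.\tag{18}$$

By Step 1, $y:=\max_{k\le j}|Y_k(\hat\alpha)|\le2d_3\tau_j$. Regard $\hat\alpha$ as a vector in $\mathbb R^j$, and let $\tilde r$ and $\tilde{\mathbf R}$ be given by Proposition 2. For $1\le k\le j$,

$$r_k-\tilde r_k=\sum_{i\le j}\hat\alpha_i(r_{k-i}-\tilde r_{k-i})+Y_k(\hat\alpha).$$

Since $r_0=\tilde r_0$ and $|k-i|<j$, this gives $\max_{0\le k\le j}|r_k-\tilde r_k|\le y/(1-\rho)$.

Let $\mathbf R_j=(r_{k-i})_{k,i\le j}$ and $\mathbf B=(r_{k-i})_{k\le j<i\le p}$. Because $Y_k(\theta)=0$,

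$$\|\mathbf R_j(\hat\alpha-\theta^{\le j})-\mathbf B\theta^{>j}\|_\infty=y.$$

Replacing $\mathbf R_j$ by $\tilde{\mathbf R}$ adds at most $2\rho y/(1-\rho)$, for a total of at most $2y/(1-\rho)$. Multiplying by $\tilde{\mathbf R}^{-1}$ proves (18), with $\mathbf M_j=\tilde{\mathbf R}^{-1}\mathbf B$ padded by zeros. Its norm is bounded by Proposition 2 and (6).

**Step 3: thresholding.** Taking $j=\ell$ in (18) gives $\|\hat\alpha-\theta\|_\infty\le C\tau_\ell$. Since $\hat\alpha$ vanishes beyond lag $\hat\ell$, it follows that

$$\|\theta^{>\hat\ell}\|_q\le C\big\||\theta|\wedge\tau_\ell\big\|_q.$$

Thus $\tilde\theta:=\theta^{\le\hat\ell}+\mathbf M_{\hat\ell}\theta^{>\hat\ell}$ satisfies $\|\tilde\theta-\theta\|_q\le C\||\theta|\wedge\tau_\ell\|_q$.

Next take $j=\hat\ell$ in (18), and put $\Lambda=d_4\tau_{\hat\ell}/2$. If entry $k$ survives the threshold $2\Lambda$, then $|\tilde\theta_k|>\Lambda$ and the output is within $\Lambda$ of $\tilde\theta_k$. Otherwise the output is $0$ and $|\tilde\theta_k|\le3\Lambda$. In both cases,

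$$|(\hat\theta_{\sf fr})_k-\tilde\theta_k|\le3\min\{|\tilde\theta_k|,\Lambda\}\le3\min\{|\theta_k|,\Lambda\}+3|\tilde\theta_k-\theta_k|.$$

Since $\Lambda\le C\tau_\ell$, the triangle inequality completes the proof. $\square$

### F. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Work on the event (8). Put $\psi=\hat\theta-\theta$. With $\mu$ fixed, the error in the new coordinates is $v=(m'\psi,\psi')'$, and $\|v\|_1\le2\|\psi\|_1$. Comparing the objective at $\hat\theta$ and $\theta$ as in Step 2 of the proof of Theorem 1 gives, for small $\eta$,

$$c\|v\|_2^2\le\gamma(\|\psi\|_1+\|\theta\|_1-\|\hat\theta\|_1)\le2\gamma\sum_k\min\{|\psi_k|,|\theta_k|\}\le2\gamma\big(\sqrt s\|\psi\|_2+\sigma_s(\theta)\big).$$

This proves the first claim. Taking $s=0$ also gives $\|v\|_2^2\le C\gamma$.

Now assume slack $\xi$. Let $g$ be the gradient of the loss with respect to $\theta$ at $\hat\theta$, with $\mu$ fixed. Let $\nu$ be the sum of the two multipliers, which exist because $\theta$ is strictly feasible. The Lagrangian with the loss linearized at $\hat\theta$ is minimized at $\hat\theta$. Evaluating it at $\theta$ gives

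$$\nu\xi\le-g'\psi+\gamma\|\theta\|_1\le C\gamma,$$

because convexity and (8) give $g'\psi\ge-\zeta\|v\|_1$. So $\|g\|_\infty\le\gamma+\nu\le C\gamma/\xi$.

Since $g_k=\partial_k\mathfrak L(\beta+v)+m_k\partial_0\mathfrak L(\beta+v)$, inequality (10) yields

$$\|(\mathbf J+\bar w\,mm')\psi\|_\infty\le C\gamma/\xi.$$

Finally,

$$(\mathbf J+\bar w\,mm')^{-1}=\mathbf J^{-1}-\frac{\mathbf J^{-1}mm'\mathbf J^{-1}}{\bar w^{-1}+m'\mathbf J^{-1}m}.$$

By Lemma 1, the numerator has $\|\cdot\|_\circ\le Cp$ and the denominator is at least $cp$. The inverse is therefore bounded, which proves the second claim. $\square$

*Proof of Corollary 2.* Proposition 1 applies with $\rho=1/4$, since $D_2(\lambda_0)\le\|\theta\|_1^2\max|\phi''|$. The loss has the derivative bounds used in Section C of this appendix. The weight becomes $w=(\phi')^2/(\phi(1-\phi))$, which is a positive $C^2$ function of $\mu+\theta'X_0$.

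The only further property of the process used in the proofs of Lemma 1 and Theorem 1 is $\|\mathbf R^{-1}\|_\circ\le C$. To verify it, apply (19) and (20) below to $g=x_0$. Then $h_0=1$ and $\|h\|_1\le4/3$. With $\bar v=\mathbb E[\lambda_0(1-\lambda_0)]\ge c$, we obtain $r_0\ge\bar v$ and $|r_k|\le\bar v\sum_th_th_{t-k}$. Hence

$$\sum_{k\ne0}|r_k|\le\bar v(\|h\|_1^2-\|h\|_2^2)\le\tfrac79\bar v.$$

So $\mathbf R$ is strictly diagonally dominant, and $\|\mathbf R^{-1}\|_\circ\le9/(2\bar v)$. $\square$

## Appendix B: Proofs of Proposition 1 and Lemma 1

### A. Proof of Proposition 1

Only (b) and (c) need proof. For a local function $g$, let $g_t=\mathbb E[g\mid x_j,\ j\le t]$. Each $g_t$ is local, $g_t=g$ for large $t$, and

$$g_{t-1}=(1-\lambda_t)\,g_t|_{x_t=0}+\lambda_t\,g_t|_{x_t=1}.$$

Ergodicity of the finite chain gives $g_t\to\mathbb Eg$ uniformly as $t\to-\infty$.

Put $\varepsilon_t=x_t-\lambda_t$, $v_t=\lambda_t(1-\lambda_t)$ and $\dot g_t=\Delta_tg_t$. The function $\dot g_t$ depends only on coordinates before $t$, and

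$$g-\mathbb Eg=\sum_t\varepsilon_t\dot g_t.\tag{19}$$

Write $h_t(g)=\sup|\dot g_t|$ and $e_t(g)=D_1(\dot g_t)$. Let $a_k=\omega_{-k}(\lambda_0)$, so that $\sum_ka_k\le\rho$.

**Step 1: first differences.** For $u<t$, the product rule for differences gives

$$\omega_u(g_{t-1})\le\omega_u(g_t)+a_{t-u}h_t(g).$$

Summing over $u<t$ gives $D_1(g_{t-1})\le D_1(g_t)-(1-\rho)h_t(g)$. Telescoping, we find

$$\sum_th_t(g)\le\frac{D_1(g)}{1-\rho}.\tag{20}$$

By (19), $\operatorname{Cov}(f,g)=\sum_t\mathbb E[v_t\dot f_t\dot g_t]$. Since $v_t\le1/4$, summing over the shifts of $g$ proves (b).

**Step 2: second differences.** For $u<v<t$, applying the product rule twice gives

$$\omega_{uv}(g_{t-1})\le\omega_{uv}(g_t)+a_{t-u}\omega_{vt}(g_t)+a_{t-v}\omega_{ut}(g_t)+\omega_{uv}(\lambda_t)h_t(g).$$

Sum over these pairs, and note that $e_t(g)=\sum_{u<t}\omega_{ut}(g_t)$. The result is

$$D_2(g_{t-1})\le D_2(g_t)-(1-\rho)e_t(g)+D_2(\lambda_0)h_t(g).$$

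Telescoping and using (20), we obtain

$$\sum_t\big(h_t(g)+e_t(g)\big)\le CD(g).\tag{21}$$

**Step 3: third moments.** Expand the increment of $(f_t-\mathbb Ef)(g_t-\mathbb Eg)(z_t-\mathbb Ez)$ from $t-1$ to $t$. Terms with exactly one factor $\varepsilon_t$ have mean zero. Summing over $t$ gives

$$\kappa(f,g,z)=\sum_t\mathbb E[\varepsilon_t^3\dot f_t\dot g_t\dot z_t]+\Gamma(f,g;z)+\Gamma(f,z;g)+\Gamma(g,z;f),$$

where

$$\Gamma(f,g;z)=\sum_t\operatorname{Cov}(v_t\dot f_t\dot g_t,\,z).$$

Each of the four terms is invariant under a common shift of $f,g,z$. When we sum its absolute value over relative shifts, we may therefore hold any one function fixed.

The first term contributes at most $\|h(f)\|_1\|h(g)\|_1\|h(z)\|_1$. For $\Gamma(f,g;z)$, hold $f$ fixed. Since $D_1(v_t)\le\rho$,

$$D_1(v_t\dot f_t\dot g_t)\le\big(h_t(f)+e_t(f)\big)\big(h_t(g)+e_t(g)\big).$$

Sum over the shifts of $z$ using (b), and then over $t$ and the shifts of $g$ using (21). The total is at most $CD(f)D(g)D_1(z)$. The other two terms follow by permuting the functions. $\square$

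### B. Proof of Lemma 1

We have $c\le w\le C$ and $c\le\pi_\star\le1-c$. The formulas $m_k=\mathbb E[wx_{-k}]/\bar w$ and $1-m_k=\mathbb E[w(1-x_{-k})]/\bar w$ give the first claim.

For any vector $y$, the bound $\|\mathbf R^{-1}\|_\circ\le C$ gives

$$y'\mathbf Jy\ge c\,\mathbb E(y'(X_0-m))^2\ge c\,y'\mathbf Ry\ge c\|y\|_2^2.\tag{22}$$

Expanding the definition of $\mathbf J$ gives $\mathbf J=\bar w\mathbf R+\mathbf E$, where

$$E_{jk}=\kappa(w,x_{-j},x_{-k})-\bar w^{-1}\operatorname{Cov}(w,x_{-j})\operatorname{Cov}(w,x_{-k}).$$

The weight $w$ is a function of $\mu+\theta'X_0$ with bounded first and second derivatives. So $D(w)\le C(\|\theta\|_1+\|\theta\|_1^2)\le C$. Parts (b) and (c) of Proposition 1 now give

$$\sum_{j,k}|E_{jk}|\le C.\tag{23}$$

Together with (6), this bounds $\|\mathbf J\|_\circ$.

For the inverse, let $\|y\|_\infty\le1$ and put $z=(\bar w\mathbf R)^{-1}y$. Then $\|z\|_\infty\le C$ and $\mathbf J^{-1}y=z-\mathbf J^{-1}\mathbf Ez$. By (22) and (23),

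$$\|\mathbf J^{-1}\mathbf Ez\|_\infty\le\|\mathbf J^{-1}\mathbf Ez\|_2\le C\|\mathbf Ez\|_2\le C\|\mathbf Ez\|_1\le C.$$

Thus $\mathbf J^{-1}$ has bounded absolute row sums. By symmetry, the same holds for its columns. $\square$

## Appendix C: Proof of Theorem 3

Relabel the record as $x_1,\dots,x_N$. Put $\pi_0=(\pi_{\min}+\pi_{\max})/2$, $v=\pi_0(1-\pi_0)$, $L=\ell-M$ and $B=\lfloor M/s\rfloor\ge s$. Let $a=\eta\tau$, where $\eta\le\rho/2$ is a small constant. Since $\tau\le1$, both cases of the theorem give $sa\le\eta$.

Choose $s$ disjoint blocks of $B$ lags in $\{L+1,\dots,\ell\}$. Independently in each block, choose one lag and one sign uniformly, and give that lag the coefficient $\pm a$. All other coefficients are zero. Set $\mu=\pi_0(1-\mathbf 1'\theta)$. Then $\lambda_i=\pi_0+\theta'(X_i-\pi_0\mathbf 1)$, so $(\mu,\theta)\in\Theta$ and $\pi_\star=\pi_0$.

Let $\mathsf D_j(\theta)$ be the Kullback–Leibler divergence of the law of $x_1,\dots,x_j$ from the i.i.d. Bernoulli$(\pi_0)$ law, with $\mathsf D_0=0$.

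**Step 1: the initial segment.** If $s=1$ and the chosen lag is $k$, the process splits into $k$ independent stationary chains. Since $k>L$, we have $\mathsf D_L(\theta)=0$.

For general $s$, let $y=(x_t-\pi_0)_{-p<t\le0}$. Let $\mathbf W=(\theta_{i-t})_{1\le i\le L,\,-p<t\le0}$, with $\theta$ extended by zero. All active lags exceed $L$. Given $y$, the variables $x_1,\dots,x_L$ are therefore independent with means $\pi_0+(\mathbf Wy)_i$.

Let $\tilde y$ be an independent copy of $y$, and put $\mathbf S=\mathbf W'\mathbf W$. Bounding the divergence by the logarithm of the second moment of the likelihood ratio gives

$$e^{\mathsf D_L(\theta)}\le\mathbb E\prod_{i\le L}\Big(1+\frac{(\mathbf Wy)_i(\mathbf W\tilde y)_i}v\Big)\le\mathbb E\exp(y'\mathbf S\tilde y/v).$$

Each factor is nonnegative, being the expectation of a product of two likelihood ratios.

Proposition 1(a) gives $\mathbb Ee^{z'y}\le\mathbb Ee^{\sigma z'g}$ for every $z$, where $g$ is standard Gaussian and $\sigma=1/(2(1-\rho))$. Apply this to $y$ and then to $\tilde y$. The eigenvalues of $\mathbf S$ are at most $\|\theta\|_1^2\le\eta^2$, so for small $\eta$,

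$$e^{\mathsf D_L(\theta)}\le\det(\mathbf I-\sigma^4v^{-2}\mathbf S^2)^{-1/2}\le\exp(C\operatorname{tr}\mathbf S^2).$$

The $(i,j)$ entry of $\mathbf W\mathbf W'$ is $\sum_k\theta_k\theta_{k+i-j}$. Hence $\operatorname{tr}\mathbf S^2\le La^4\mathcal N$, where $\mathcal N$ counts the quadruples of active lags with $k_1-k_2=k_3-k_4$.

To bound the prior mean of $\mathcal N$, index the quadruples by their blocks. At most $3s^2$ of them have every block occurring at least twice. In each of the others, some position uses a block that occurs only once. There are at most $4s^3$ choices of this position and of the other three blocks. The three lags in those blocks determine the value required of the fourth. That value is active in a different block with conditional probability at most $1/B$. Thus

$$\mathbb E\mathcal N\le3s^2+4s^3/B\le7s^2.$$

By (4),

$$\mathbb E\,\mathsf D_L(\theta)\le CNs^2a^4\le C\eta^4s\log(eM).$$

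**Step 2: the remaining observations.** The Bernoulli divergence satisfies $\operatorname{kl}(u\|\pi_0)\le(u-\pi_0)^2/v$. The chain rule, Jensen's inequality and (6) give

$$\mathsf D_N(\theta)-\mathsf D_L(\theta)\le(N-L)\operatorname{Var}(\lambda_0)/v\le C(N-L)sa^2.$$

Since $N-L\le2(N-\ell)$, the mutual information between $\theta$ and the record is at most

$$\mathbb E\,\mathsf D_N(\theta)\le C\eta^2s\log(eM).$$

**Step 3: decoding.** In each block, round $\hat\theta$ to the nearest of the $2B$ candidates in the maximum norm. Let $P$ be the probability of correct decoding, averaged over the blocks. The blocks are independent, so their mutual informations with the record sum to at most that of $\theta$. Data processing and convexity then give

$$\operatorname{kl}\big(P\,\big\|\,1/(2B)\big)\le C\eta^2\log(eM).$$

On the other hand, $2B\ge\max\{2,\sqrt M\}$, so $\operatorname{kl}(3/4\,\|\,1/(2B))\ge c\log(eM)$. For small $\eta$, this forces $P\le3/4$.

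The fraction of wrongly decoded blocks thus has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$. Each wrongly decoded block contains an entry with error at least $a/2$, so on this event

$$\|\hat\theta-\theta\|_q\ge(s/8)^{1/q}a/2\ge\eta s^{1/q}\tau/16.$$

This holds with probability at least $1/7$ under the prior, and hence for some parameter in its support. $\square$
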